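\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ptr}{\Pi_v^{\mathrm{tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gest}{\ge_{\mathrm{st}}}

\title{Equivariant Possibility Contours in Arbitrary Norms: Ball Optimality, a Choquet-risk Lower Bound, and a Nesting Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
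\maketitle

\begin{abstract}
In the standard Gaussian location model, the contour whose cuts are Euclidean balls minimizes Choquet risk among valid translation-equivariant contours, for penalties that increase with Euclidean distance \citep{Raner}. This paper determines, within the same class of contours, how far that result extends to another norm $N$. If the error $W$ has an even, positive, log-concave density, then the $N$-ball contour is optimal for all radial penalties if and only if $N(W)$ and $\nabla N(W)$ are independent. Otherwise it is suboptimal for every penalty $N^\beta$ with $\beta\ge1$. For standard Gaussian errors in dimension at least two, the $\ell_p$ norms that qualify are exactly those with $p=1,2,\infty$. The sorted-$\ell_1$, operator and nuclear norms also qualify.

Two further results concern Gaussian errors. The first is a lower bound on the equivariant Choquet risk in every norm. For the penalty $N$ itself, the bound is attained in high-dimensional limits, and it shows that the ball contour can never be improved by $15\%$. The second treats even convex penalties of polynomial growth that vanish only at zero. The best equivariant convex confidence set is then unique at each level, and these sets are nested at all confidence levels from $1/2$ upward. No smaller threshold works in all dimensions: we construct norms for which nesting fails arbitrarily close to $1/2$.
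\end{abstract}

\section{Introduction}

A valid possibilistic inferential model reports a contour whose superlevel sets, the $\alpha$-cuts, are confidence regions at every level \citep{MartinLiu,Martin}. Many contours have this property. \citet{Raner} proposed to rank them by \emph{Choquet risk}, which is the expected penalty of the worst point of a cut, averaged over the levels. The main optimality theorem there for distance-to-truth penalties is a \emph{ball reduction}: for standard Gaussian errors and Euclidean distance, the best equivariant cuts are balls. The same paper constructs ball contours for any invariant distance and leaves open whether they are optimal in other geometries \citep[Section~4.2.4]{Raner}.

The issue arises already in the location model. An analyst may care about the largest coordinate error, the operator-norm error of a matrix, or squared error under correlated noise. In each case the norm in the penalty differs from the norm in the likelihood. For point estimation this is harmless, since the observation is a best equivariant estimator in every norm \citep{Anderson}. A contour must also choose a shape, which leads to the question of this paper: \textbf{in which norms is the ball contour optimal, and how much can be gained when it is not?} Optimality refers to valid, nonrandomized, translation-equivariant contours unless stated otherwise.

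The first contribution is a necessary and sufficient condition, for errors $W$ with an even, positive, log-concave density. A norm $N$ is a maximum of linear functionals. The ball reduction holds exactly when the value of that maximum at $W$ is independent of the functional that attains it (Theorem~\ref{thm:criterion}). This yields many new ball reductions and a short proof of the Euclidean one. It also shows that, for standard Gaussian errors, the multiples of the Euclidean norm are the only strictly convex norms with a ball reduction.

The second contribution limits the gain when the condition fails. For Gaussian errors, Theorem~\ref{thm:bound} bounds the risk from below using only the distribution of $N(W)$. For the penalty $N$, it implies that the optimal risk is at least $(2+\sqrt2)/4>0.853$ times that of the ball contour, in every norm and dimension. For this penalty, explicit sequences of norms attain the distributional bound.

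The third contribution concerns the method of optimizing each level separately and stacking the solutions \citep[Lemma~3.3]{Raner}. This requires the solutions to be nested, which is no longer evident when they are not balls. For Gaussian errors and the even convex penalties of Section~\ref{sec:nest}, we prove that they are nested for all $\alpha\le1/2$ (Theorem~\ref{thm:nest}). A single valid contour is therefore optimal at all these levels. The constant $1/2$ is best possible over all norms and dimensions (Theorem~\ref{thm:sharp}).

Section~\ref{sec:background} fixes notation and reviews earlier work. Sections~\ref{sec:ball}, \ref{sec:bound} and~\ref{sec:nest} treat the three contributions in turn, and Section~\ref{sec:conclusion} concludes. The high-dimensional constructions are in the appendix.

\section{Background: equivariant contours and convex geometry}\label{sec:background}

\subsection{Contours, cuts, and Choquet risk}

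We observe $Z=u+W$ with $u\in\R^d$ unknown. Throughout, the law $\mu$ of $W$ has an even, everywhere positive, log-concave density $f$. Such a density is continuous and has moments of all orders. We write $\gamma$ for standard Gaussian measure, $|\cdot|$ for the Euclidean norm, and $\Phi,\phi$ for the standard normal distribution function and density.

A translation-equivariant contour has the form $\pi_z(v)=\pi_0(v-z)$, where $\pi_0:\R^d\to[0,1]$ is Borel and $\sup\pi_0=1$. Its cuts are $z+A_\alpha$, with $A_\alpha=\{\pi_0\ge\alpha\}$. Since $\mu$ is even, the contour is \emph{valid} exactly when
\[
\mu(A_\alpha)\ge1-\alpha,\qquad 0<\alpha<1.
\]
Let $\Ptr$ denote the class of these contours. For a continuous penalty $\Gamma(v-u)\ge0$, the Choquet risk does not depend on $u$ and equals
\begin{equation}\label{eq:risk}
R(\pi)=\int_0^1J(A_\alpha)\,d\alpha,\qquad J(C):=\E\sup_{c\in C}\Gamma(W+c).
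\end{equation}
Put $R_*=\inf\{R(\pi):\pi\in\Ptr\}$.

Let $N$ be a norm with closed unit ball $K$. A \emph{radial penalty} is $\Gamma=h\circ N$, where $h:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. With $h(\infty)$ defined as a limit,
\[
J(C)=\E h(\rho_C(W)),\qquad \rho_C(w):=\sup_{c\in C}N(w+c).
\]
If $C$ is unbounded, then $\rho_C\equiv\infty$. Passing to the closed convex hull leaves $\rho_C$ unchanged and does not decrease $\mu(C)$. Lower bounds therefore need only be proved for \emph{convex bodies}, meaning compact convex sets with nonempty interior.

Let $s_C(t)=\max_{c\in C}\ip tc$ be the support function, and let $T=\{t:s_K(t)=1\}$ be the dual unit sphere. Then $N(w)=\max_{t\in T}\ip tw$. For almost every $w$ the maximizer is unique and equals $\nabla N(w)$. Define
\[
S=N(W),\qquad \Xi=\nabla N(W),\qquad F(r)=P(S\le r),\qquad \sigma=\max_{t\in T}|t|=\max_{|w|=1}N(w).
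\]
Polar coordinates show that $F$ has a continuous positive derivative on $(0,\infty)$. The \emph{ball contour} is
\[
\pi^N_z(v)=1-F(N(v-z)).
\]
Its cuts are $z+F^{-1}(1-\alpha)K$. Since $\rho_{rK}=r+N$, its risk is $R(\pi^N)=\E h(S+S')$. Here and below, $(W',S',\Xi')$ is an independent copy of $(W,S,\Xi)$.

\subsection{Two concavity inequalities}

Let $C,D$ be closed convex sets of positive measure and let $0<\lambda<1$. The inequality of \citet{Prekopa} is
\begin{equation}\label{eq:prekopa}
\mu((1-\lambda)C+\lambda D)\ge\mu(C)^{1-\lambda}\mu(D)^\lambda .
\end{equation}
For Gaussian measure, \citet{Ehrhard83} proved that
\begin{equation}\label{eq:ehrhard}
\Phi^{-1}\bigl(\gamma((1-\lambda)C+\lambda D)\bigr)\ge(1-\lambda)\Phi^{-1}(\gamma(C))+\lambda\Phi^{-1}(\gamma(D)).
\end{equation}
Inequality \eqref{eq:ehrhard} is strict when $C$ and $D$ are distinct convex bodies \citep{Ehrhard86,SvH}.

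We also use two standard facts from \citet{Schneider}. By Blaschke's theorem, a bounded sequence of compact convex sets has a subsequence that converges in Hausdorff distance. By Urysohn's inequality, Euclidean balls are the only minimizers of mean width among convex bodies of a given volume.

\subsection{Earlier work on efficiency}

Losses based on the farthest point of a confidence set were used by \citet{BeranMillar} in a local asymptotic minimax theory for confidence balls. \citet[Proposition~A.1]{Raner} allows equivariant competitors of any shape and proves that balls are best in the Euclidean Gaussian case. That proof combines Minkowski symmetrization with \eqref{eq:ehrhard}. We take from it the idea of studying the sublevel sets of $\rho_C$.

The sequel \citep{Raner2} treats volume penalties. There the optimal cuts are superlevel sets of one score, so they are automatically nested. For discrete data, intervals optimized level by level can fail to be nested \citep{ThulinZwanzig}.

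Three ingredients have precedents elsewhere. Differentiating \eqref{eq:prekopa} at an endpoint is the usual route to Minkowski's first inequality for measures \citep{MilmanRotem,Livshyts}. Independence of a maximum and its location has been studied in discrete choice theory \citep{Fosgerau}. Comparing two minimizers with their union and intersection is the submodularity argument of \citet{Topkis}.

\section{Optimality of ball contours}\label{sec:ball}

\subsection{An independence criterion}

Independence of $S$ and $\Xi$ gives an inequality of Urysohn type, in which width is averaged over the law of $\Xi$.

\begin{lemma}\label{lem:urysohn}
Suppose that $S$ and $\Xi$ are independent. Then every convex body $C$ satisfies
\[
\mu(C)\le F\bigl(\E s_C(\Xi)\bigr).
\]
\end{lemma}

\begin{proof}
Put $r=\E s_C(\Xi)$. The law of $\Xi$ is symmetric and $s_C(t)+s_C(-t)>0$ on $T$, so $r>0$. Let $C_\varepsilon=(1-\varepsilon)rK+\varepsilon C$. If $W\in C_\varepsilon$, then
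\[
S=\ip\Xi W\le r+\varepsilon\{s_C(\Xi)-r\}.
\]
The variable in braces is bounded, has mean zero, and is independent of $S$. Together with \eqref{eq:prekopa}, this gives
\[
F(r)^{1-\varepsilon}\mu(C)^\varepsilon\le\mu(C_\varepsilon)\le\E F\bigl(r+\varepsilon\{s_C(\Xi)-r\}\bigr)=F(r)+o(\varepsilon).
\]
Hence $\varepsilon\log\{\mu(C)/F(r)\}\le o(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{proof}

Call $h$ \emph{regular} if it is continuously differentiable on $[0,\infty)$, and $h'$ is positive on $(0,\infty)$ and has at most polynomial growth. The powers $h(r)=r^\beta$ with $\beta\ge1$ are regular.

\begin{theorem}[Criterion for a ball reduction]\label{thm:criterion}
Let $W$ have an even, positive, log-concave density, and let $N$ be a norm. The following are equivalent.
\begin{enumerate}
\item[(i)] $N(W)$ and $\nabla N(W)$ are independent.
\item[(ii)] For every $r>0$ and every Borel set $C$ with $\mu(C)\ge F(r)$, the stochastic ordering $\rho_C(W)\gest r+S$ holds.
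\item[(iii)] $\pi^N$ minimizes Choquet risk over $\Ptr$ for every radial penalty $h\circ N$.
\item[(iv)] $\pi^N$ minimizes Choquet risk over $\Ptr$ for at least one regular $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). We may assume that $C$ is a convex body. Lemma~\ref{lem:urysohn} gives $\E s_C(\Xi)\ge r$. For $x>0$, the set $D_x=\{w:\rho_C(w)\le x\}$ is compact and convex, and
\begin{equation}\label{eq:inclusion}
D_x+C\subseteq xK.
\end{equation}
If $\mu(D_x)>0$, then $D_x$ is a convex body, and \eqref{eq:inclusion} gives $s_{D_x}+s_C\le x$ on $T$. A second use of the lemma yields
\[
P\{\rho_C(W)\le x\}=\mu(D_x)\le F\bigl(\E s_{D_x}(\Xi)\bigr)\le F(x-r).
\]
If $\mu(D_x)=0$, the same bound is trivial.

(ii)$\Rightarrow$(iii) follows by applying (ii) to each cut in \eqref{eq:risk}, and (iii)$\Rightarrow$(iv) is immediate.

(iv)$\Rightarrow$(i). We perturb the ball contour in a way that preserves nesting and validity. Fix a continuous $\psi:T\to\R$ and a $C^1$ function $\chi:\R\to\R$ with compact support in $(0,\infty)$. For small $|\varepsilon|$, each map
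\[
g_t(r)=r+\varepsilon\chi(r)\psi(t),\qquad t\in T,
\]
is an increasing bijection of $\R$ that fixes $(-\infty,0]$. Moreover, $g_t^{-1}(x)=x-\varepsilon\chi(x)\psi(t)+O(\varepsilon^2)$ uniformly in $x$ and $t$. Define
\[
N_\varepsilon(w)=\max_{t\in T}g_t^{-1}(\ip tw),\qquad
\pi_0^\varepsilon(w)=P\{N_\varepsilon(W')\ge N_\varepsilon(w)\}.
\]
Then $\pi_0^\varepsilon(0)=1$, and $\pi^\varepsilon$ is valid by the probability integral transform. Its cut at level $\alpha$ is $\{N_\varepsilon\le q_\varepsilon(\alpha)\}$, where
\[
q_\varepsilon(\alpha)=\sup\{x:P(N_\varepsilon(W')\ge x)\ge\alpha\}.
\]
Every point $c$ of this cut satisfies $\ip tc\le g_t(q_\varepsilon(\alpha))$ for all $t\in T$. For uniformly distributed $\alpha$, the quantile $q_\varepsilon(\alpha)$ has the law of $N_\varepsilon(W')$. Hence (iv) gives
\begin{equation}\label{eq:perturb}
\E h(S+S')\le R(\pi^\varepsilon)\le\E h(Y_\varepsilon),\qquad
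Y_\varepsilon:=\max_{t\in T}\bigl\{\ip tW+g_t(N_\varepsilon(W'))\bigr\}.
\end{equation}

If $a,b$ are continuous on a compact set and $a$ has a unique maximizer $t_0$, then $\max(a+\varepsilon b)=a(t_0)+\varepsilon b(t_0)+o(\varepsilon)$. Applying this twice, we get almost surely
\begin{align*}
N_\varepsilon(W')&=S'-\varepsilon\chi(S')\psi(\Xi')+o(\varepsilon),\\
Y_\varepsilon&=S+S'+\varepsilon\chi(S')\{\psi(\Xi)-\psi(\Xi')\}+o(\varepsilon).
\end{align*}
Also $|Y_\varepsilon-S-S'|\le2|\varepsilon|\,\|\chi\|_\infty\|\psi\|_\infty$, so dominated convergence allows us to differentiate $\E h(Y_\varepsilon)$ at zero. By \eqref{eq:perturb}, used with both signs of $\varepsilon$, the derivative vanishes. Writing $m(S)=\E\{\psi(\Xi)\mid S\}$ with $m$ bounded, we obtain
\begin{equation}\label{eq:stationary}
\E\bigl[h'(S+S')\,\chi(S')\{m(S)-m(S')\}\bigr]=0.
\end{equation}

The left side is the integral of $\chi$ against a finite signed measure on $(0,\infty)$. That measure must vanish, so \eqref{eq:stationary} holds for all bounded Borel $\chi$. Take $\chi=m$, and add the same identity with $S$ and $S'$ interchanged. The result is
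\[
\E\bigl[h'(S+S')\{m(S)-m(S')\}^2\bigr]=0.
\]
Since $h'(S+S')>0$ almost surely, $m(S)$ is almost surely constant. This holds for every continuous $\psi$, which proves (i).
\end{proof}

\subsection{Norms with and without a ball reduction}

\begin{corollary}\label{cor:examples}
The conditions of Theorem~\ref{thm:criterion} hold in each of the following cases.
\begin{enumerate}
\item[(a)] $N(w)=\max_{O\in\mathcal G}\ip{Ot_0}w$ for some vector $t_0$ and some compact group $\mathcal G$ of orthogonal maps preserving $\mu$.
\item[(b)] The density $f(w)$ is a function of $N(w)$.
\end{enumerate}
In the other direction, suppose that $\mu=\gamma$ and that the conditions hold. Then:
\begin{enumerate}
\item[(c)] $|\nabla N|=\sigma$ almost everywhere.
\item[(d)] If $K$ is strictly convex, then $N$ is a multiple of the Euclidean norm.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Almost surely $\Xi$ lies in the orbit $\mathcal Gt_0$. Let $O$ be Haar distributed on $\mathcal G$ and independent of $W$. Then $(S,O\Xi)$ has the law of $(S,\Xi)$. Given $W$, the law of $O\Xi$ is that of $Ot_0$, so $O\Xi$ is independent of $S$.

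(b) In this case $S$ is independent of $W/S$, and $\Xi=\nabla N(W/S)$.

(c) We have $S\le|\Xi||W|$ and $P(S>x)\ge\Phi(-x/\sigma)$. For $\sigma'<\sigma$, independence gives
\[
P(|\Xi|\le\sigma')=P(|\Xi|\le\sigma'\mid S>x)\le\frac{P(\sigma'|W|>x)}{\Phi(-x/\sigma)}\longrightarrow0\qquad(x\to\infty).
\]

(d) By strict convexity, $W/S$ is the only point $w\in K$ with $\ip\Xi w=1$. So $W/|W|$ is a function of $\Xi$ and is independent of $S$. But $\E(S\mid W/|W|)=N(W/|W|)\,\E|W|$. Hence $N$ is constant on the Euclidean unit sphere.
\end{proof}

\begin{example}[Vector norms]
Let $\mu=\gamma$ and $d\ge2$. Part (a) with the full orthogonal group recovers the Euclidean theorem of \citet{Raner}. With the group of signed permutations, it covers every sorted-$\ell_1$ norm $\sum_i\lambda_i|w|_{(i)}$, where the nonnegative weights and the absolute coordinates are both in decreasing order. These norms include $\ell_1$ and $\ell_\infty$. In view of (d),
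\[
\text{the $\ell_p$ ball reduction holds if and only if }p\in\{1,2,\infty\}.
\]
Every weighted $\ell_1$ norm qualifies, by the group of sign changes. By (c), a weighted $\ell_\infty$ norm qualifies only if its weights are equal.

The choice of shape matters. For the penalty $\|\cdot\|_\infty$, the optimal risk is $2\E\|W\|_\infty$, which has order $\sqrt{\log d}$. The contour with Euclidean cuts has risk $\E\|W\|_\infty+\E|W|$, which has order $\sqrt d$.
\end{example}

\begin{example}[Matrix norms]
Let $W$ have independent standard normal entries, with at least two rows and two columns. Part (a), with left and right multiplication by orthogonal matrices, covers the sum of the $k$ largest singular values for each $k$. This includes the operator and nuclear norms. The Schatten $p$-norms with $1<p<\infty$ are strictly convex. So the Schatten ball reduction also holds exactly for $p\in\{1,2,\infty\}$.
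\end{example}

\begin{example}[A ball reduction without a transitive group]
There are compact connected hypersurfaces $\mathcal M$ of Euclidean unit spheres that have four distinct constant principal curvatures and are not orbits of any group of orthogonal maps \citep{OT,FKM}. By \citet{Munzner}, such an $\mathcal M$ is a level set of a homogeneous quartic, so $\mathcal M=-\mathcal M$. Moreover, if $\nu$ is a unit normal field, then
\[
(t,s)\longmapsto t\cos s+\nu(t)\sin s
\]
is a diffeomorphism from $\mathcal M\times I$, for an interval $I$, onto a subset of the sphere of full measure, and $|s|$ is the spherical distance to $\mathcal M$. Its Jacobian is $\prod_i(\cos s-\kappa_i\sin s)$, where the $\kappa_i$ are the principal curvatures. This does not depend on $t$.

Take $\mu=\gamma$ and $N(w)=\max_{t\in\mathcal M}\ip tw$. The coordinates $t,s$ of $W/|W|$ and the length $|W|$ are mutually independent. Since $\Xi=t$ and $S=|W|\cos s$, the ball reduction holds. Thus, even for Gaussian errors, the criterion covers more than Corollary~\ref{cor:examples}(a).
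\end{example}

\section{A lower bound in every norm}\label{sec:bound}

Now let $\mu=\gamma$. Any nonsingular covariance matrix can be absorbed into the norm. Let $G$ be a standard normal variable and define
\[
Q(g)=F^{-1}(\Phi(g)),\qquad g\in\R,
\]
so that $Q(G)$ has the law of $N(W)$. The function $Q$ is increasing, and it is convex by \eqref{eq:ehrhard} applied to dilates of $K$. Since $N\le\sigma|\cdot|$, we have $\limsup_{g\to\infty}Q(g)/g\le\sigma$. Hence $Q$ is $\sigma$-Lipschitz.

\begin{theorem}\label{thm:bound}
Let $W$ be standard Gaussian.
\begin{enumerate}
\item[(a)] For every norm $N$ and every radial penalty $h\circ N$,
\begin{equation}\label{eq:bound}
R_*\ge\E h\bigl(2Q(G/\sqrt2)\bigr).
\end{equation}
\item[(b)] For every norm $N$ and the penalty $\Gamma=N$,
\[
R(\pi^N)-R_*\le(2-\sqrt2)\phi(0)\,\sigma\le\frac{2-\sqrt2}4\,R(\pi^N).
\]
\item[(c)] Let $q$ be any nonconstant maximum of finitely many nondecreasing affine functions on $\R$. There are norms $N_n$, in growing dimensions, and constants $M_n$ such that the associated functions $Q_n$ satisfy $Q_n-M_n\to q$ pointwise and, for the penalty $N_n$,
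\[
R_*-2\E Q_n(G/\sqrt2)\longrightarrow0.
\]
For $q(g)=\max(g,0)$, these norms also satisfy $\{R(\pi^{N_n})-R_*\}/\sigma_n\to(\sqrt2-1)\phi(0)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $C$ be a convex body with $\gamma(C)\ge\Phi(g)$, and let $D_x$ be as in \eqref{eq:inclusion}. Suppose that $\gamma(D_x)=\Phi(e)>0$. Since $\frac12(D_x+C)\subseteq\frac x2K$, inequality \eqref{eq:ehrhard} gives $2Q((e+g)/2)\le x$. Therefore
\[
P\{\rho_C(W)\le x\}=P(G\le e)\le P\{2Q((G+g)/2)\le x\}.
\]
The outer inequality is trivial if $\gamma(D_x)=0$. We have shown that
\begin{equation}\label{eq:stoch}
\gamma(C)\ge\Phi(g)\quad\Longrightarrow\quad\rho_C(W)\gest2Q\Bigl(\frac{G+g}2\Bigr).
\end{equation}
Apply this to $A_\alpha$ with $g=\Phi^{-1}(1-\alpha)$ and integrate over $\alpha$. For uniformly distributed $\alpha$, the variable $(G+g)/2$ has the law of $G/\sqrt2$.

(b) Here $R(\pi^N)=2\E Q(G)$. Since $Q$ is increasing and $\sigma$-Lipschitz,
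\[
Q(G)-Q(G/\sqrt2)\le\sigma(1-2^{-1/2})G_+,\qquad \E G_+=\phi(0).
\]
This gives the first inequality. For the second, choose $t\in T$ with $|t|=\sigma$. Then $R(\pi^N)\ge2\E|\ip tW|=4\phi(0)\sigma$.

Part (c) is proved in the appendix.
\end{proof}

The functions $q$ in (c) approximate every convex nondecreasing function, so there is no further restriction on the shapes for which \eqref{eq:bound} is asymptotically attained. Parts (b) and (c) place the best constant multiplying $\sigma$ between $0.165$ and $0.234$.

The lower bounds also hold in minimax form for certain contours that are not equivariant. The condition below is the fixed-data auxiliary compatibility of \citet{Raner2}. Every member of $\Ptr$ satisfies it.

\begin{corollary}
Let $\pi$ be a jointly measurable contour whose cuts $A_\alpha(z)$ satisfy $\mu(A_\alpha(z)-z)\ge1-\alpha$ for all $z$ and $\alpha$. Let $R(u,\pi)$ be its Choquet risk at $u$ for a radial penalty. If the conditions of Theorem~\ref{thm:criterion} hold, then $\sup_uR(u,\pi)\ge R(\pi^N)$. If $\mu=\gamma$, then for every norm $\sup_uR(u,\pi)$ is at least the right side of \eqref{eq:bound}.
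\end{corollary}

\begin{proof}
Theorem~\ref{thm:criterion}(ii) or \eqref{eq:stoch} provides variables $Y_\alpha$ such that $\rho_C(W)\gest Y_\alpha$ whenever $\mu(C)\ge1-\alpha$. For such $C$ and any $k,m>0$,
\[
\E\bigl[h(\rho_C(W))1\{|W|\le k\}\bigr]\ge\E\min\{h(Y_\alpha),m\}-mP(|W|>k).
\]
Now $R(u,\pi)=\int_0^1\!\int h(\rho_{A_\alpha(z)-z}(z-u))f(z-u)\,dz\,d\alpha$. Average this over $|u|\le x+k$, and keep only the region where $|z|\le x$ and $|z-u|\le k$. Integrating first in $u$ gives
\[
\sup_uR(u,\pi)\ge\Bigl(\frac x{x+k}\Bigr)^d\Bigl[\int_0^1\E\min\{h(Y_\alpha),m\}\,d\alpha-mP(|W|>k)\Bigr].
\]
Let $x$, $k$ and $m$ tend to infinity, in that order.
\end{proof}

\begin{remark}
\citet{Raner} also passes from equivariant contours to all valid contours by a Hunt--Stein argument. That argument produces randomized rules, which our inequalities do not cover. We do not use it, and we make no minimax claim over all valid contours.
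\end{remark}

\section{Optimality level by level}\label{sec:nest}

\subsection{Nesting above one half}

We continue with $\mu=\gamma$. In this section, $\Gamma:\R^d\to[0,\infty)$ is even and convex, has at most polynomial growth, and vanishes exactly at the origin. Examples are the powers $N^\beta$, $\beta\ge1$, of any norm. For a confidence level $p=1-\alpha\in(0,1)$, let
\[
\Psi(p)=\inf\{J(C):C\text{ Borel},\ \gamma(C)\ge p\}.
\]
Jensen's inequality gives $J(C)\ge\sup_C\Gamma$, and $\Gamma$ tends to infinity. Also, $J$ is unchanged by taking the closed convex hull. So the infimum may be restricted to convex bodies. By \eqref{eq:risk},
\begin{equation}\label{eq:levelwise}
R_*\ge\int_0^1\Psi(p)\,dp.
\end{equation}

\begin{theorem}\label{thm:nest}
Let $W$ be standard Gaussian and let $\Gamma$ be as above.
\begin{enumerate}
\item[(a)] For each $p\in(0,1)$, exactly one convex body $C_p$ attains $\Psi(p)$. It is origin-symmetric, has measure $p$, and depends continuously on $p$ in Hausdorff distance.
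\item[(b)] If $1/2\le p_1<p_2<1$, then $C_{p_1}\subseteq C_{p_2}$.
\item[(c)] Some contour in $\Ptr$ has the optimal cut $C_{1-\alpha}$ at every level $0<\alpha\le1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Both $J$ and $\gamma$ are continuous on compact convex sets, by dominated convergence. A bound on $J(C)$ confines $C$ to a fixed ball. Blaschke's theorem therefore gives a minimizer. Convexity of $\Gamma$ gives
\begin{equation}\label{eq:Jconvex}
J((1-\lambda)C+\lambda D)\le(1-\lambda)J(C)+\lambda J(D).
\end{equation}

For any convex body $C$, we have $J(-C)=J(C)$, and hence
\[
J(C)\ge J\bigl(\tfrac12(C-C)\bigr)>J(\{0\}).
\]
The last inequality is strict because $C-C$ is a neighbourhood of the origin and $\Gamma$ increases strictly along rays. By \eqref{eq:Jconvex}, it follows that $J((1-\lambda)C)<J(C)$. Thus every minimizer has measure exactly $p$, and $\Psi$ is strictly increasing.

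If there were two distinct minimizers, their Minkowski average would be a minimizer by \eqref{eq:Jconvex}, and it would have measure greater than $p$ by the strict form of \eqref{eq:ehrhard}. This proves uniqueness, and uniqueness gives $C_p=-C_p$.

Put $V=\Psi\circ\Phi$. Applying \eqref{eq:ehrhard} and \eqref{eq:Jconvex} to the minimizers at two different levels shows that $V$ is convex. It is strictly convex, because those minimizers are distinct and $V$ is strictly increasing. In particular, $\Psi$ is continuous. Blaschke's theorem and uniqueness show that, for convex bodies $D_j$,
\begin{equation}\label{eq:stability}
\liminf_j\gamma(D_j)\ge p,\quad\limsup_jJ(D_j)\le\Psi(p)\quad\Longrightarrow\quad D_j\to C_p.
\end{equation}
Continuity of $p\mapsto C_p$ follows.

(b) The function $\Phi^{-1}$ is increasing and convex on $[1/2,1)$. Hence $\Psi=V\circ\Phi^{-1}$ is strictly convex on that interval.

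Fix a compact interval $[a,b]\subset(1/2,1)$. On it, the map $p\mapsto1_{C_p}$ is uniformly continuous into $L^1(\gamma)$. So there is an $\varepsilon>0$ such that $\gamma(C_{p_1}\cap C_{p_2})\ge1/2$ whenever $a\le p_1<p_2\le b$ and $p_2-p_1<\varepsilon$. For such a pair, put
\[
I=C_{p_1}\cap C_{p_2},\qquad U=\operatorname{conv}(C_{p_1}\cup C_{p_2}),\qquad\delta=\gamma(C_{p_1}\setminus C_{p_2}).
\]
Then $\gamma(I)=p_1-\delta\ge1/2$ and $p_2+\delta\le\gamma(U)<1$. For each $w$, the supremum of $\Gamma(w+\cdot)$ over $U$ is the larger of its suprema over $C_{p_1}$ and $C_{p_2}$. Its supremum over $I$ is at most the smaller. Therefore
\[
\Psi(p_1-\delta)+\Psi(p_2+\delta)\le J(I)+J(U)\le\Psi(p_1)+\Psi(p_2).
\]
Strict convexity forces $\delta=0$. Since the sets are convex bodies, $C_{p_1}\subseteq C_{p_2}$. Chaining these inclusions proves (b) for $p_1>1/2$, and continuity gives the case $p_1=1/2$.

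(c) Let $A_\alpha=C_{1-\alpha}$ for $\alpha\le1/2$. For $\alpha>1/2$, let $A_\alpha$ be the dilate of $C_{1/2}$ with measure $1-\alpha$. This family is nested and continuous, and all its members contain the origin. So it is the family of cuts of the valid contour $\pi_0(w)=\sup\{\alpha:w\in A_\alpha\}$, where $\sup\varnothing=0$.
\end{proof}

The optimal sets can differ both from the level sets of the penalty and from those of the likelihood. Squared error with correlated noise illustrates this. Theorem~\ref{thm:nest} applies to that problem after a linear change of coordinates.

\begin{proposition}[Squared error at low confidence]
Let $W$ be centered Gaussian with nonsingular covariance $\Sigma$, and let $\Gamma(w)=|w|^2$. Put $\mathcal E=\{c:c^\top\Sigma c\le1\}$, and define $r_p$ by $P(W\in r_p\mathcal E)=p$. Then $C_p/r_p\to\mathcal E$ as $p\downarrow0$.
\end{proposition}

\begin{proof}
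The functional $\ell(C)=\E s_C(W)$ is a fixed multiple of the mean width of $\Sigma^{1/2}C$. Expanding the square gives
\[
2\ell(C)\le J(C)-\E|W|^2\le2\ell(C)+\max_{c\in C}|c|^2.
\]
Comparison with $r_p\mathcal E$ yields $\ell(C_p/r_p)\le\ell(\mathcal E)+O(r_p)$. Since the density $f$ is largest at zero,
\[
f(0)\operatorname{vol}(C_p)\ge p=(1+o(1))f(0)\operatorname{vol}(r_p\mathcal E).
\]
The sets $C_p/r_p$ are symmetric and have bounded mean width, so they are uniformly bounded. Every limit $D$ is symmetric and satisfies $\ell(D)\le\ell(\mathcal E)$ and $\operatorname{vol}(D)\ge\operatorname{vol}(\mathcal E)$. As $\Sigma^{1/2}\mathcal E$ is the unit ball, Urysohn's inequality gives $D=\mathcal E$.
\end{proof}

The limit $\mathcal E$ is the polar of the usual ellipsoid $\{c:c^\top\Sigma^{-1}c\le1\}$. It is narrowest in the directions where the noise is largest.

\subsection{The threshold cannot be lowered}

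The number $1/2$ entered the proof as the inflection point of $\Phi^{-1}$. No other argument can give a smaller universal threshold.

\begin{theorem}\label{thm:sharp}
For every $p_0\in(0,1/2)$ there are a dimension $d$, a norm $N$ on $\R^d$, and levels $p_0<p_1<p_2<1/2$ such that, for standard Gaussian errors and the penalty $\Gamma=N$,
\[
C_{p_1}\not\subseteq C_{p_2}.
\]
For this norm, inequality \eqref{eq:levelwise} is strict.
\end{theorem}

The proof is in the appendix, and its idea is as follows. The optimal set is cut out by three constraints, of which the first accounts for nearly all the noncoverage. Below level $1/2$, relaxing that constraint buys coverage at an increasing rate, because its boundary moves toward the mode of a nearly normal statistic. As coverage becomes cheaper, it pays to tighten the second constraint. The third constraint keeps the first two boundaries from meeting.

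\section{Conclusion}\label{sec:conclusion}

For location models with even, positive, log-concave errors, the equivariant ball reduction holds exactly when the norm of the error is independent of the gradient of the norm. The criterion does not involve the penalty, so optimality for one regular radial penalty implies optimality for all. For Gaussian errors, the ball contour remains a good default even when the criterion fails: its efficiency for the penalty $N$ always exceeds $85\%$. For the even convex penalties considered here, stacking the levelwise optimal sets succeeds at all confidence levels from $1/2$ upward, and it can fail just below.

Several questions remain open. We have not found the exact constant in Theorem~\ref{thm:bound}(b), the smallest dimension in which nesting can fail, or the form of the best contour when it does. The examples from hypersurfaces with constant principal curvatures suggest that an explicit list of all norms satisfying the criterion would be difficult to obtain.

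\appendix
\section{Appendix}

Both constructions use block norms that approximate a problem with finitely many variables. Let $\mathbf G$ be standard Gaussian in $\R^l$, and let
\[
X_i=m_i+\ip{a_i}{\mathbf G},\qquad i=1,\dots,k,
\]
where the matrix $(a_{ij})$ has nonnegative entries and no zero column. Fix a constant $M>\sqrt2\max_i\sum_ja_{ij}$, and put
\[
M_n=M\sqrt n,\qquad c_{n,i}=M_n+m_i-\sqrt{2n}\sum_ja_{ij}.
\]
For large $n$, every $c_{n,i}$ is positive. For $w=(w_0,w_1,\dots,w_l)\in\R^{n^2}\times(\R^n)^l$, define
\begin{equation}\label{eq:block}
N_{n,i}(w)=\frac{c_{n,i}}n|w_0|+\sqrt2\sum_{j=1}^la_{ij}|w_j|,\qquad N_n=\max_iN_{n,i}.
\end{equation}
Then $N_n$ is a norm, and we take it as the penalty. Call a set \emph{invariant} if it is preserved by separate orthogonal transformations of the blocks. For standard Gaussian $W$ and a convex body $C$, write
\[
X_i^{(n)}=N_{n,i}(W)-M_n,\qquad b_i(C)=\max_CN_{n,i}-M_n.
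\]
Inequalities between vectors are understood coordinatewise.

\begin{lemma}\label{lem:block}
The norms \eqref{eq:block} have the following properties.
\begin{enumerate}
\item[(a)] $X^{(n)}$ is bounded in $L^2$ and converges in law to $X$. Also, $\sigma_n\to\sqrt2\max_i|a_i|$.
\item[(b)] Every invariant convex body $C$ satisfies
\[
J(C)=2M_n+\E\max_i\{X_i^{(n)}+b_i(C)\},\qquad\gamma(C)\le P\{X^{(n)}\le b(C)\}.
\]
\item[(c)] Suppose also that no $a_i$ is zero. Fix $p\in(0,1)$, and let $C_p^{(n)}$ be the optimal body for $N_n$. Then the sequence $b(C_p^{(n)})$ is bounded, and each of its limit points solves
\begin{equation}\label{eq:finite}
\text{minimize }\ \E\max_i(X_i+b_i)\quad\text{subject to}\quad P(X\le b)\ge p.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
X_i^{(n)}=m_i+\frac{c_{n,i}}n(|W_0|-n)+\sum_ja_{ij}\sqrt2\,(|W_j|-\sqrt n).
\]
For a standard Gaussian vector $Y$ in $\R^r$,
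\begin{equation}\label{eq:chi}
\E(|Y|-\sqrt r)^2\le\E(|Y|^2-r)^2/r=2,
\end{equation}
and $\sqrt2(|Y|-\sqrt r)$ is asymptotically standard normal as $r\to\infty$. Since $c_{n,i}/n\to0$, the claims about $X^{(n)}$ follow. Finally, $\sigma_n^2=\max_i(c_{n,i}^2/n^2+2|a_i|^2)$.

(b) Rotating each block of $c\in C$ into the direction of the corresponding block of $w$ shows that
\[
\max_{c\in C}N_{n,i}(w+c)=N_{n,i}(w)+\max_CN_{n,i}.
\]
This gives the identity. The inequality follows from the definition of $b(C)$.

(c) The body $C_p^{(n)}$ is unique, hence invariant. Write $b^{(n)}=b(C_p^{(n)})$. The marginals of $X$ are nondegenerate, so its distribution function is continuous.

Let $b$ be feasible for \eqref{eq:finite}, and let $\varepsilon>0$. Adding $\varepsilon$ to every coordinate of $b$ strictly increases $P(X\le b)$. So for large $n$, the invariant body $\bigcap_i\{N_{n,i}\le M_n+b_i+\varepsilon\}$ has measure at least $p$. By optimality, (a) and (b),
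\[
\limsup_n\E\max_i(X_i^{(n)}+b_i^{(n)})\le\E\max_i(X_i+b_i)+\varepsilon,\qquad P(X^{(n)}\le b^{(n)})\ge p.
\]
The first inequality bounds $b^{(n)}$ from above. The second, with tightness, bounds it from below. Passing to the limit in both along a convergent subsequence shows that the limit is feasible and optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(c)]
Write $q(g)=\max_i(m_i+a_ig)$, and use \eqref{eq:block} with $l=1$. By Lemma~\ref{lem:block}(a), $N_n(W)-M_n$ converges in law to $q(G)$ and is bounded in $L^2$. Convergence of quantiles gives $Q_n-M_n\to q$ pointwise. The density of $G/\sqrt2$ is at most $\sqrt2$ times that of $G$, so $Q_n(G/\sqrt2)-M_n$ is also bounded in $L^2$. Therefore
\begin{equation}\label{eq:limits}
2\E Q_n(G/\sqrt2)-2M_n\to2\E q(G/\sqrt2),\qquad R(\pi^{N_n})-2M_n\to2\E q(G).
\end{equation}

To bound $R_*$ from above, fix $\eta\in(0,1)$. Let $P_j(w)=P(|W_j|\ge|w_j|)$ for $j=0,1$, and set
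\[
\pi_0(w)=\min\{1,\ P_0(w)/\eta,\ P_1(w)/(1-\eta)\}.
\]
This contour is valid by the union bound. Its cuts are the invariant bodies
\[
A_\alpha=\{|w_0|\le r_0(\alpha),\ |w_1|\le r_1(\alpha)\},
\]
where $P(|W_0|>r_0(\alpha))=\eta\alpha$ and $P(|W_1|>r_1(\alpha))=(1-\eta)\alpha$. Put $g_\eta(\alpha)=\Phi^{-1}(1-(1-\eta)\alpha)$. For each $\alpha$,
\[
b_i(A_\alpha)=m_i+\frac{c_{n,i}}n(r_0(\alpha)-n)+a_i\sqrt2\,(r_1(\alpha)-\sqrt n)\longrightarrow m_i+a_ig_\eta(\alpha).
\]
For fixed $\eta$, these functions of $\alpha$ are bounded in $L^2(0,1)$, by \eqref{eq:chi}. Lemma~\ref{lem:block}(b) now gives
\[
R(\pi)-2M_n\longrightarrow\int_0^1 2\,\E q\Bigl(\frac{G+g_\eta(\alpha)}2\Bigr)\,d\alpha.
\]
As $\eta\downarrow0$, the right side tends to $2\E q(G/\sqrt2)$. Together with \eqref{eq:bound} and \eqref{eq:limits}, this proves that $R_*-2\E Q_n(G/\sqrt2)\to0$.

For $q(g)=\max(g,0)$, it follows from \eqref{eq:limits} that $R(\pi^{N_n})-R_*\to(2-\sqrt2)\phi(0)$. Since $\sigma_n\to\sqrt2$, the last assertion follows.
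\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $G_1,G_2$ be independent standard normal variables, and define
\[
\mathcal P(y_1,y_2,y_3)=P(G_1\le y_1,\ G_2\le y_2,\ G_1+G_2\le y_3).
\]
This function is continuous and strictly increasing in $y_1$. It is log-concave by \eqref{eq:prekopa}.

\medskip\noindent\emph{Step 1: the third constraint is held fixed.}
For constants $L,\theta>0$ and $\kappa\in\R$, put
\[
A_y=\max\{\theta(G_1+y_1),\ G_2+y_2-\kappa\},
\]
and consider the problem
\begin{equation}\label{eq:wall}
\text{minimize }\ J_0(y_1,y_2):=\E A_y\quad\text{subject to}\quad\mathcal P(y_1,y_2,L)\ge p.
\end{equation}
The feasible set is convex, and $J_0$ is $\theta y_1$ plus a strictly convex function of $y_2-\theta y_1$. Hence there is at most one minimizer. By convexity of $J_0$ and log-concavity of $\mathcal P$, a point at which their gradients in $(y_1,y_2)$ are positively proportional is the minimizer at its own level $p=\mathcal P(y_1,y_2,L)$.

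On the open set $y_1+y_2>L$, these gradients are
\[
\nabla J_0=\bigl(\theta\Phi(-\zeta),\Phi(\zeta)\bigr),\qquad\nabla\mathcal P=\bigl(\omega(y_1),\omega(y_2)\bigr),
\]
where
\[
\zeta=\frac{y_2-\theta y_1-\kappa}{\sqrt{1+\theta^2}},\qquad\omega(s)=\phi(s)\Phi(L-s).
\]
With $\lambda(\zeta)=\log\{\Phi(\zeta)/\Phi(-\zeta)\}$, they are proportional exactly when
\[
H(y_1,y_2):=\lambda(\zeta)-\log\theta+\log\omega(y_1)-\log\omega(y_2)=0.
\]

Choose $\delta\in(0,1)$ with $\Phi(-\delta)>p_0$. Then choose $L$ so large that the point $y^0=(-\delta,L+1)$ satisfies
\[
p_0<\mathcal P(y^0,L)<\tfrac12,\qquad(\log\omega)'(-\delta)=\delta-\frac{\phi(L+\delta)}{\Phi(L+\delta)}>0.
\]
Note that $y_1^0+y_2^0>L$. For each $\theta$, choose $\kappa$ so that $H(y^0)=0$. At $y^0$ we then have $\lambda(\zeta)=\log\theta+O(1)$ as $\theta\downarrow0$. By the normal tail asymptotics, $\lambda'(\zeta)\sim|\zeta|\sim\sqrt{2\log(1/\theta)}$. Consequently,
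\begin{align*}
\partial_1H(y^0)&=(\log\omega)'(-\delta)-\frac{\theta\lambda'(\zeta)}{\sqrt{1+\theta^2}}\longrightarrow(\log\omega)'(-\delta)>0,\\
\partial_2H(y^0)&=\frac{\lambda'(\zeta)}{\sqrt{1+\theta^2}}-(\log\omega)'(L+1)\longrightarrow\infty.
\end{align*}
For small $\theta$, the set $H=0$ is thus a smooth curve near $y^0$. Its slope $dy_2/dy_1=-\partial_1H/\partial_2H$ at $y^0$ is negative and tends to zero with $\theta$. Fix $\theta$ so small that this slope is negative and, along the curve at $y^0$,
\[
\frac{d\mathcal P}{dy_1}=\omega(-\delta)+\omega(L+1)\frac{dy_2}{dy_1}>0.
\]
Moving along the curve raises the level and lowers $y_2$. So there are levels $p_0<p_1<p_2<1/2$ at which the minimizers $y^*(p)$ of \eqref{eq:wall} satisfy
\begin{equation}\label{eq:reversal}
y_2^*(p_1)>y_2^*(p_2).
\end{equation}

\medskip\noindent\emph{Step 2: the third constraint is enforced by the cost.}
For $\tau>0$, put $\Lambda_\tau=1/\E(G_1+G_2-\tau)_+$ and $B_y=\Lambda_\tau(G_1+G_2+y_3-L-\tau)$. Consider the problem
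\begin{equation}\label{eq:soft}
\text{minimize }\ J_\tau(y):=\E\max(A_y,B_y)\quad\text{subject to}\quad\mathcal P(y_1,y_2,y_3)\ge p.
\end{equation}
Minimizers exist, since the constraint bounds each coordinate from below and the cost bounds it from above. For fixed $y$, as $\tau\to\infty$, we have $B_y\to-\infty$ almost surely. By the normal tail asymptotics, $\E(B_y)_+$ tends to $0$ if $y_3<L$ and to $\infty$ if $y_3>L$. Also,
\begin{equation}\label{eq:sandwich}
\max\{A_y,\ (B_y)_+-|A_y|\}\le\max(A_y,B_y)\le A_y+(B_y)_++|A_y|1\{B_y>A_y\}.
\end{equation}
In particular, $J_\tau(y)\to J_0(y_1,y_2)$ when $y_3<L$.

Fix $p\in\{p_1,p_2\}$ and write $y^*=y^*(p)$. For every $\varepsilon>0$, the point $(y_1^*+\varepsilon,y_2^*,y_3)$ is feasible for some $y_3<L$. So the limit superior of the minimum in \eqref{eq:soft} is at most $J_0(y^*)$.

Now take any minimizers of \eqref{eq:soft} as $\tau\to\infty$. Their first two coordinates stay bounded, because $y_1,y_2\ge\Phi^{-1}(p)$ and $J_\tau\ge J_0\ge\max(\theta y_1,y_2-\kappa)$. The left inequality in \eqref{eq:sandwich} then forces $\limsup y_3\le L$. Every limit point of $(y_1,y_2)$ is therefore feasible for \eqref{eq:wall} and has cost at most $J_0(y^*)$. By uniqueness, it equals $y^*$.

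In view of \eqref{eq:reversal}, we can fix $\tau$ and a number $\bar y$ such that every minimizer of \eqref{eq:soft} has $y_2>\bar y$ when $p=p_1$, and $y_2<\bar y$ when $p=p_2$.

\medskip\noindent\emph{Step 3: passage to a norm.}
Problem \eqref{eq:soft} is problem \eqref{eq:finite} for
\[
X_1=\theta G_1,\qquad X_2=G_2-\frac\kappa2,\qquad X_3=\Lambda_\tau\Bigl(G_1+G_2-\frac{L+\tau}2\Bigr),
\]
under the change of variables
\[
b_1=\theta y_1,\qquad b_2=y_2-\frac\kappa2,\qquad b_3=\Lambda_\tau\Bigl(y_3-\frac{L+\tau}2\Bigr).
\]
The coefficient matrix is nonnegative and has no zero row or column. By Lemma~\ref{lem:block}(c), for large $n$,
\[
b_2(C_{p_1}^{(n)})>\bar y-\frac\kappa2>b_2(C_{p_2}^{(n)}).
\]
Since $b_2$ is monotone under inclusion, $C_{p_1}^{(n)}\not\subseteq C_{p_2}^{(n)}$. Fix such an $n$ and put $N=N_n$.

\medskip\noindent\emph{Step 4: strictness in \eqref{eq:levelwise}.}
Suppose that contours $\pi^j\in\Ptr$ satisfy $R(\pi^j)\to\int_0^1\Psi(p)\,dp$. This integral is finite, being at most $R(\pi^N)$. Let $D_{j,p}$ be the closed convex hull of the cut of $\pi^j$ at $\alpha=1-p$. The nonnegative functions $p\mapsto J(D_{j,p})-\Psi(p)$ tend to zero in $L^1(0,1)$, and hence almost everywhere along a subsequence. By \eqref{eq:stability}, $D_{j,p}\to C_p$ along that subsequence for almost every $p$.

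For each $j$, the sets $D_{j,p}$ increase with $p$. So the sets $C_p$ are nested on a set of levels of full measure, and by continuity at all levels. This contradicts Step~3.
\end{proof}

\end{document}
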